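\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{illustration}[theorem]{Illustration}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathfrak C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\MX}{\mathrm M_X}
\newcommand{\MY}{\mathrm M_Y}
\newcommand{\Me}{\mathrm M_\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\pen}{\operatorname{pen}}
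\newcommand{\contr}{\operatorname{contr}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\rem}{\operatorname{rem}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ff}{\mathsf f}
\newcommand{\sg}{\mathsf g}
\newcommand{\hh}{\mathsf h}

\title{Linear Functional Estimation under Multiplicative Measurement Error\\
beyond the Plug-in Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We estimate a linear functional of the density of a positive random variable $X$ from $N$ copies of
$Y=X\eps$ and $M$ copies of the error $\eps$, whose distribution is unknown. Johannes and Siebel (2026)
analyse a data-driven estimator that divides by a thresholded empirical Mellin transform. We replace the
division by an unbiased estimate of a polynomial, and we select its degree and the spectral cut-off from
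the data. The resulting oracle-type inequality holds under weaker assumptions and has no truncation term.
For ordinary smooth signals and errors, the term $((\ln M)^{2+2\rho}/M)^{\alpha}$ in their rate becomes as
small as $(M\ln M)^{-\alpha}$, which is below even their oracle rate $M^{-\alpha}$. For Mellin transforms
developed at $c=1$, a case that covers the density and its derivatives, we prove matching minimax and
adaptive lower bounds. This determines the minimax rate for all $(N,M)$. For $\alpha<1$ it is not the sum
of a term in $N$ and a term in $M$.
\end{abstract}

\tableofcontents

\section{Introduction}

A positive quantity $X$ with density $f$ is measured with a relative error, so that one sees
\[
Y=X\eps ,
\]
where $\eps>0$ is independent of $X$ and has an unknown density $f_\eps$. The data are i.i.d.\ copies
$Y_1,\dots,Y_N$ of $Y$ and an independent sample $\eps_1,\dots,\eps_M$ of i.i.d.\ copies of $\eps$. The
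target is a linear functional $\lambda(f)$, such as the value at a point of $f$, of a derivative of $f$,
or of the survival function. Uniform errors give the multiplicative censoring model of Vardi (1989).

\medskip\noindent\textbf{Related Work and Contribution.}
For known $f_\eps$, pointwise density estimation is treated by Belomestny and Goldenshluger (2020) and
general linear functionals by Brenner Miguel et al.\ (2023). The additive counterpart is due to Butucea
and Comte (2009). For unknown $f_\eps$, the standard method goes back to Neumann (1997): one divides by
the empirical transform of the errors wherever its modulus exceeds $M^{-1/2}$. Data-driven estimators of
this plug-in type are studied under integrated loss by Comte and Lacour (2011), Kappus and Mabon (2014)
and Brenner Miguel et al.\ (2024). In the circular model, Johannes and Schwarz (2013) show that plug-in
estimation is optimal for integrated loss in both sample sizes. Comte and Lacour (2010) give pointwise
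rates in the additive model. Dattner et al.\ (2016) estimate distribution functions and quantiles over
local H\"older classes, where the rates depend on $N\wedge M$ only.

The closest work is Johannes and Siebel (2026), abbreviated JS below. Suppose that signal and error are
ordinary smooth, and let $\gamma,\alpha$ be the exponents of Notation~\ref{not:rate}. For $\alpha<1$, JS
obtain the mean squared error $N^{-\gamma}+M^{-\alpha}$ with an oracle cut-off. Their main result,
Theorem~4.14, concerns a data-driven cut-off and yields
\begin{equation}\label{eq:JS}
\Big(\frac{\ln N}{N}\Big)^{\gamma}+\Big(\frac{(\ln M)^{2+2\rho}}{M}\Big)^{\alpha},\qquad \rho>0 .
\end{equation}
They give no lower bound in $M$, and we know of none for these classes. We prove the following.
\begin{itemize}
\item Theorem~\ref{thm:main} is an oracle-type inequality for a new data-driven estimator, valid at every
development point $c$ of the Mellin transform. Its simplest case already gives the inequality of JS without
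the term that causes the power of $\ln M$ in \eqref{eq:JS}.
\item With $\ell^\diamond=\ln(e+M\wedge NM^{-(s+b)/b})$, where $s$ and $b$ are the two smoothness indices, our
estimators attain
\[
\Psi(N,M)=N^{-\gamma}+M^{-1}+(M\ell^\diamond)^{-\alpha},
\]
and the data-driven one attains $\Psi(N/\ln(eN),M)$ (Corollaries~\ref{cor:max} and~\ref{cor:dd}). If
$\alpha<1$ and $N\ge M^{(s+b)/b+\delta}$ for some $\delta>0$, both rates equal $(M\ln M)^{-\alpha}$.
\item For $c=1$ and $s\ge1/2$, the rate $\Psi(N,M)$ is minimax for all $(N,M)$, and for $\alpha<1$ the
replacement of $N$ by $N/\ln(eN)$ is the exact price of adaptation (Theorem~\ref{thm:lower} and
Remark~\ref{rem:opt}). For $c\neq1$ we prove upper bounds only.
\end{itemize}

A linear functional averages over many frequencies. One can therefore accept a larger variance at each
frequency in return for a smaller bias, and use frequencies at which the error transform lies below the
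noise level. Polynomial approximation and the dual method of moment matching are established tools for
non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016).
Ma et al.\ (2022) use Chebyshev polynomials to handle unknown denominators in off-policy evaluation. The
Chebyshev factor in our polynomial comes from semi-iterative regularisation (Engl et al., 1996,
Chapter~6), and our pilot is a median of means (Nemirovsky and Yudin, 1983). The selection rule is of the
type of Goldenshluger and Lepski (2011), and we take from JS the use of a truncated empirical variance in
the penalty. The logarithmic price of pointwise adaptation in $N$ is classical (Lepski, 1990;
Goldenshluger, 1999).

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:model} fixes the assumptions. Section~\ref{sec:upper} constructs the estimator and bounds
its risk, first for fixed and then for selected tuning parameters. Section~\ref{sec:lower} contains the
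lower bounds. The appendices hold the longer computations and the inequalities that we quote.

\section{Model Assumptions and Theoretical Background}\label{sec:model}

\subsection{The Measurement Model and the Mellin Transform}

Fix $c\in\R$ and let $\iota$ be the imaginary unit. For $Z\in\{X,\eps,Y\}$ put
$\mathrm M_Z(t)=\E[Z^{c-1+2\pi\iota t}]$, so that $\MY=\MX\Me$. The empirical Mellin transform of a block
of the error sample is the average of $\eps_i^{c-1+2\pi\iota t}$ over that block. The target is
\[
\lambda(f)=\int_\R\Lambda(-t)\MX(t)\,dt ,
\]
where $\Lambda$ is a known measurable function with $\Lambda(-t)=\overline{\Lambda(t)}$. We write
$\|\cdot\|_p$ for the norm of $L^p(\R)$, $\|Z\|_{\P,p}=(\E|Z|^p)^{1/p}$, $\jb t=(1+t^2)^{1/2}$,
$\one_k=\one_{[-k,k]}$ and $\one_k^C=1-\one_k$.

\begin{assumption}[Moments and Integrability]\label{ass:A}
There are $q\ge2$ and $D\ge1$ such that
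\begin{equation}\label{eq:mom}
\E X^{2q(c-1)}\le D,\qquad \E\eps^{2q(c-1)}\le D,\qquad x^{2c-1}f_\eps(x)\le D\ \text{ a.e.}
\end{equation}
Moreover, $\Me\ne0$ a.e., $\Lambda\MX\in L^1$, and $W_k:=\|\Lambda\one_k/\Me\|_2^2<\infty$ for all $k\in\N$.
\end{assumption}

As in JS, the estimator uses $q$ but not $D$. By Jensen's inequality, all lower positive moments of
$X^{c-1}$ and $\eps^{c-1}$ are at most $D$. The letter $\C$ denotes constants that depend on $D$ only.
The next inequality is standard (compare JS, Lemma~2.2).

\begin{lemma}[Preliminary Inequality]\label{lem:planch}
Under \eqref{eq:mom}, every $h\in L^1\cap L^2$ satisfies
\[
\E\Big|\int h(t)\eps^{c-1\pm2\pi\iota t}dt\Big|^2\le D\|h\|_2^2,\qquad
\E\Big|\int h(t)Y^{c-1+2\pi\iota t}dt\Big|^2\le D^2\|h\|_2^2 .
\]
In particular, $\|\Me\|_2^2\le D$ and $\|\MY\|_2\le D$.
\end{lemma}

\begin{proof}
The first expectation is $\int_0^\infty x^{2c-1}f_\eps(x)\,|\int h(t)x^{\pm2\pi\iota t}dt|^2\,dx/x$.
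Substitute $u=\ln x$ and use Plancherel's identity. Conditioning on $X$ gives the second inequality. The
last claim follows by Jensen's inequality and duality.
\end{proof}

\subsection{Linear Functionals and Smoothness Classes}

For statements about rates we assume $|\Lambda(t)|\le C_\Lambda\jb t^p$ for some $p\in\R$. The value
$f(x_o)$ has $\Lambda(t)=x_o^{-c+2\pi\iota t}$ and $p=0$. For the derivative of order $p\in\N$, this
function is multiplied by a polynomial of degree $p$. The survival function ($c>1$) and the distribution
function ($c<1$) have $p=-1$; see JS, Example~2.3.

\begin{definition}[Ordinary Smooth Class]\label{def:class}
Let $b>1/2$, $s>p+1/2$, $p+b>-1/2$ and $r\ge1$. The class $\mathcal C(s,b)$ consists of all pairs
$(f,f_\eps)$ that satisfy \eqref{eq:mom} and
\[
\|\jb\cdot^s\MX\|_2\le r,\qquad |\Me(t)|\ge r^{-1}\jb t^{-b}\quad\text{for all }t .
\]
\end{definition}

These are the ordinary smooth classes of JS. The condition $b>1/2$ is forced by $\Me\in L^2$, and it implies
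$p+b>-1/2$ in all the examples above. Constants hidden in $\lesssim$ and $\asymp$ may depend on
$s,b,r,q,D,\Lambda$, but never on $N$ or $M$.

\begin{notation}[Rates]\label{not:rate}
Put $a=2(s-p)-1$, $\gamma=a/(2(s+b))$ and $\alpha=a/(2b)$. For real $N,M\ge1$ let
\[
\nu=NM^{-(s+b)/b},\qquad \ell^\diamond(N,M)=\ln(e+M\wedge\nu),\qquad
\Psi(N,M)=N^{-\gamma}+M^{-1}+\big(M\ell^\diamond(N,M)\big)^{-\alpha}.
\]
Note that $N^{-\gamma}=\nu^{-\gamma}M^{-\alpha}$. Finally, let $N'=N/\ln(eN)$ and
$\Gamma=(1\vee M|\Me|^2)^{-1/2}$.
\end{notation}

\section{Linear Functional Estimation -- Upper Bounds}\label{sec:upper}

In this section Assumption~\ref{ass:A} holds, $M\ge400$, and $L$ is an integer with $1\le L\le\ln M$. The
default is $L=\lfloor\ln M\rfloor$. We have not optimised any numerical constant.

\subsection{Polynomial Inversion of the Error Transform}

Let $T_j$ be the Chebyshev polynomial of the first kind of degree $j$. For $\ell\in\N$ define
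\[
P_\ell(y)=(1-y^2)\,\frac{(-1)^{\ell-1}T_{2\ell-1}(y/2)}{(2\ell-1)\,y/2},\qquad
P_\ell(y)^2=1-\sum_{j=1}^{2\ell}a_{\ell,j}\,y^{2j}.
\]
The expansion exists because $P_\ell$ is an even polynomial of degree $2\ell$ with $P_\ell(0)=1$.

\begin{lemma}[Residual Polynomial]\label{lem:poly}
We have $\sum_j|a_{\ell,j}|\le16^\ell$ and $|P_\ell(y)|\le4^\ell(1\vee y)^{2\ell}$ for $y\ge0$. For
$0\le y\le2$,
\[
|P_\ell(y)|\le|1-y^2|\,\min\{1,\,2/(\ell y)\}.
\]
\end{lemma}

\begin{proof}
All zeros of $P_\ell$ are real, so it is a product of factors $1-y^2/y_i^2$. Hence the moduli of its
coefficients sum to $P_\ell(\iota)\le4|T_{2\ell-1}(\iota/2)|$. The three-term recurrence gives
$|T_j(\iota/2)|\le2^{j-1}$ for $j\ge1$, so this sum is at most $4^\ell$. The last claim follows from
$|T_{2\ell-1}(\sin\theta)|=|\sin((2\ell-1)\theta)|\le1\wedge(2\ell-1)|\sin\theta|$.
\end{proof}

Take disjoint parts $I_0,I_1,I_2$ of the error sample, each of size $\lfloor M/3\rfloor$. For $\ell\le L$ set
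\[
\hat\sigma^2=1+\frac1{|I_0|}\sum_{i\in I_0}\eps_i^{2(c-1)},\qquad
n_\ell=\Big\lfloor\frac M{60\ell}\Big\rfloor\ge\frac M{120\ell},\qquad
\tau_\ell=\frac{16\hat\sigma}{\sqrt{n_\ell}} .
\]
Fix $20\ell$ disjoint blocks of size $n_\ell$ in $I_1$, with empirical Mellin transforms
$A_1,\dots,A_{20\ell}$. Fix $4\ell$ such blocks in $I_2$. Let $B_i$ be the empirical Mellin transform of
the $i$-th of them if $i$ is even, and its complex conjugate if $i$ is odd. With $\operatorname{med}$
denoting the lower median, our substitute for $1/\Me$ is
\[
\hat w_\ell=\sum_{j=1}^{2\ell}a_{\ell,j}\,\frac{B_1B_2\cdots B_{2j-1}}{\hat m_\ell^{2j}},\qquad
\hat m_\ell(t)=\tau_\ell\vee\operatorname{med}_i|A_i(t)| .
\]
This function is bounded and satisfies $\hat w_\ell(-t)=\overline{\hat w_\ell(t)}$. Let $\tilde w_\ell$ be
its conditional expectation given the observations in $I_0\cup I_1$. Since the blocks are independent,
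\begin{equation}\label{eq:res}
\Me\tilde w_\ell=1-R_\ell,\qquad R_\ell:=P_\ell\big(|\Me|/\hat m_\ell\big)^2 .
\end{equation}
Put $R_\ell^*=\max_{\ell\le j\le L}R_j$. The next result shows that the residual behaves as if the error
sample had size $\ell M$, at the cost of a factor exponential in $\ell$ in the fluctuations.

\begin{proposition}[Polynomial Inverse]\label{prop:inv}
For $\ell\le L$, $t\in\R$ and deterministic $h\in L^1\cap L^2$:
\begin{enumerate}
\item[(i)] $\|R_\ell^*(t)\|_{\P,2}\le\C\,(1\vee\ell M|\Me(t)|^2)^{-1}$;
\item[(ii)] $\|\Me(t)\hat w_\ell(t)\|_{\P,4}\le\C\,64^\ell$;
\item[(iii)] $\|\Me(t)(\hat w_\ell-\tilde w_\ell)(t)\|_{\P,2}\le\C e^{5\ell}\Gamma(t)$ and
$\big\|\int h\Me(\hat w_\ell-\tilde w_\ell)\big\|_{\P,2}\le\C e^{5\ell}\|h\Gamma\|_2$.
\end{enumerate}
\end{proposition}

\begin{proof} See Appendix~\ref{app:inv}. \end{proof}

\subsection{Oracle-type Inequality}

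We allow high degrees only at high frequencies. Let $E_0=[-1,1]$ and $E_j=\{2^{j-1}<|t|\le2^j\}$ for
$j\ge1$, and set $d(t)=1+\lfloor j/32\rfloor$ on $E_j$. Thus $d(t)\asymp\ln(e+|t|)$. For
$\mu=(k,\ell)\in\N\times\{1,\dots,L\}$ let
\[
h_\mu(t)=\Lambda(-t)\,\hat w_{\ell\wedge d(t)}(t)\,\one_k(t),\qquad H_\mu=\|h_\mu\|_2^2,
\]
and define the real-valued estimator
\[
\hat\lambda_\mu=\frac1N\sum_{i=1}^NZ_{i,\mu},\qquad
Z_{i,\mu}=\one\{Y_i^{2q(c-1)}\le N\}\int h_\mu(t)Y_i^{c-1+2\pi\iota t}dt .
\]
Its risk will be described by
\begin{align*}
\bias_\mu^2&=\|\Lambda\MX\one_k^C\|_1^2+\big\|\Lambda\MX\,\big(1\vee(\ell\wedge d)M|\Me|^2\big)^{-1}\big\|_1^2,\\
\rem_M&=\|\Lambda\MX\Gamma\|_1^2\quad\text{if }L=1,\qquad\quad
\rem_M=\|\jb\cdot^{1/4}\Lambda\MX\Gamma\|_2^2\quad\text{if }L\ge2 .
\end{align*}
For the analysis we introduce
\begin{gather*}
\check\lambda_\mu=\int h_\mu\MY,\qquad
\tilde\lambda_\mu=\int_{-k}^k\Lambda(-t)\MX(t)\big(1-R_{\ell\wedge d(t)}(t)\big)dt,\qquad
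S=\sup_\mu|\check\lambda_\mu-\tilde\lambda_\mu|,\\
\mathcal B_\mu=\int|\Lambda\MX|\,\one_k^C\,(1+R_1^*)+2\int|\Lambda\MX|\,R^*_{\ell\wedge d}.
\end{gather*}
Minima and inequalities between pairs $\mu,\mu'$ are meant coordinatewise.

\begin{lemma}[Contribution of the Error Sample]\label{lem:err}
For all $\mu,\mu'$ we have $|\tilde\lambda_\mu-\lambda(f)|\le\mathcal B_\mu$ and
$|\tilde\lambda_{\mu'}-\tilde\lambda_{\mu\wedge\mu'}|\le\mathcal B_\mu$. Moreover,
$\E\mathcal B_\mu^2\le\C\bias_\mu^2$ and $\E S^2\le\C\rem_M$.
\end{lemma}

\begin{proof}
The first inequality is immediate. For the second, let $\mu'=(k',\ell')$. Replacing $k'$ by $k\wedge k'$
changes $\tilde\lambda$ by at most the first term of $\mathcal B_\mu$. Replacing $\ell'$ by
$\ell\wedge\ell'$ has an effect only if $\ell'>\ell$, and then both residuals are at most
$R^*_{\ell\wedge d}$. Minkowski's integral inequality and Proposition~\ref{prop:inv}(i) give the bound on
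$\E\mathcal B_\mu^2$.

Put $S_\ell(E)=\int_E\Lambda(-t)\MY(t)(\hat w_\ell-\tilde w_\ell)(t)\,dt$ and $G=\Lambda\MX\Gamma$. If
$L=1$, then \eqref{eq:res} gives $S\le\int|\Lambda\MY(\hat w_1-\tilde w_1)|$, and we conclude by
Minkowski's inequality and the first part of Proposition~\ref{prop:inv}(iii). In general,
\[
S\le\sum_{j\ge0}\ \sum_{\ell\le L\wedge(1+j/32)}\ \max_{k\in\N}\big|S_\ell(E_j\cap[-k,k])\big| .
\]
We use the Rademacher--Menshov argument. For $j\ge1$, the set $E_j$ consists of $2^{j-1}$ cells
$\{i-1<|t|\le i\}$. Grouping consecutive cells dyadically gives $j$ partitions of $E_j$, and
$E_j\cap[-k,k]$ is a disjoint union of at most one member of each. Within one partition,
Proposition~\ref{prop:inv}(iii) gives
\[
\E\max_E|S_\ell(E)|^2\le\sum_E\E|S_\ell(E)|^2\le\C e^{10\ell}\|G\one_{E_j}\|_2^2 .
\]
For $j=0$ there is only one set to consider. Hence
\[
\|S\|_{\P,2}\le\C\sum_{j\ge0}(j+1)e^{5j/32}\|G\one_{E_j}\|_2
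\le\C\|\jb\cdot^{1/4}G\|_2\sum_{j\ge0}(j+1)e^{5j/32}2^{-j/4}.
\]
The series converges because $5/32<(\ln2)/4$.
\end{proof}

\begin{lemma}[MSE -- Fixed Tuning Parameters]\label{lem:mse}
For every $\mu=(k,\ell)$,
\[
\E|\hat\lambda_\mu-\lambda(f)|^2\le\C\big(\bias_\mu^2+e^{10\ell}W_k/N+\rem_M\big).
\]
\end{lemma}

\begin{proof}
Let $\E_Y$ be the conditional expectation given the error sample. We have
$\P(Y^{2q(c-1)}>N)\le D^2/N$, so Lemma~\ref{lem:planch} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:trunc}
\E_YZ_{1,\mu}^2\le D^2H_\mu,\qquad|\E_YZ_{1,\mu}-\check\lambda_\mu|\le D^2\sqrt{H_\mu/N}.
\end{equation}
Thus $\E|\hat\lambda_\mu-\check\lambda_\mu|^2\le2D^4\,\E H_\mu/N$, and
$\E H_\mu\le\C\,4096^\ell W_k$ by Proposition~\ref{prop:inv}(ii). Since $4096<e^{10}$ and
$|\check\lambda_\mu-\lambda(f)|\le S+\mathcal B_\mu$, Lemma~\ref{lem:err} finishes the proof.
\end{proof}

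\begin{corollary}[Maximal Inequality]\label{cor:max}
Let $L=\lfloor\ln M\rfloor$, $\ell=\lceil\ell^\diamond(N,M)/20\rceil$ and
$k=\lceil(N/\sqrt{e+\nu})^{1/(2(s+b))}\rceil$. Then
\[
\sup_{\mathcal C(s,b)}\E|\hat\lambda_{(k,\ell)}-\lambda(f)|^2\lesssim\Psi(N,M).
\]
\end{corollary}

\begin{proof}
\textbf{Step I:} We show that, uniformly over $\mathcal C(s,b)$ and over all $\mu$,
\begin{equation}\label{eq:class}
W_k\lesssim k^{2(s+b)-a},\qquad \bias_\mu^2+\rem_M\lesssim k^{-a}+(\ell M)^{-\alpha}+M^{-1}.
\end{equation}
The first bound holds because $2(s+b)-a=2(p+b)+1>0$. By the Cauchy--Schwarz inequality,
\[
\bias_\mu^2\lesssim k^{-a}+\int\jb t^{-a-1}\Big(1\wedge\frac{\jb t^{2b}}{(\ell\wedge d(t))M}\Big)^2dt .
\]
The range $|t|\le M^{1/(4b)}$ contributes $O(1/M)$. Outside it, $d(t)\gtrsim\ln M\ge\ell$. Splitting the
remaining integral at $|t|=(\ell M)^{1/(2b)}$ shows that it is $O((\ell M)^{-\alpha})$ if $\alpha<2$ and
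$O(1/M)$ if $\alpha\ge2$. Finally,
\[
\rem_M\lesssim\sup_t\,\jb t^{-a-1/2}\big(1\wedge\jb t^{2b}/M\big)\le M^{-1}+M^{-\alpha-1/(4b)}
\lesssim M^{-1}+(\ell M)^{-\alpha}.
\]

\textbf{Step II:} The chosen parameters satisfy $\ell\le L$, $e^{10\ell}\le e^{10}\sqrt{e+\nu}$ and
$N/\sqrt{e+\nu}\ge1/2$. Therefore
\[
k^{-a}+e^{10\ell}k^{2(s+b)-a}/N\lesssim N^{-\gamma}(e+\nu)^{\gamma/2}.
\]
For $\nu\le1$ this is of order $N^{-\gamma}$. For $\nu>1$ it is of order
$M^{-\alpha}\nu^{-\gamma/2}\lesssim(M\ell^\diamond)^{-\alpha}$. Now apply Lemma~\ref{lem:mse}.
\end{proof}

\subsection{Data-Driven Model Selection}

We select $k$ and $\ell$ jointly from $\mathcal M=\{1,\dots,N^2\}\times\{1,\dots,L\}$. Let
\[
\hat V_\mu=\frac1N\sum_{i=1}^NZ_{i,\mu}^2,\qquad U_\mu=(2kN^{1/q}H_\mu)^{1/2},\qquad
x_\mu=2\ln\big(ek^2\ell^2(1\vee H_\mu)\big).
\]
Note that $|Z_{i,\mu}|\le U_\mu$. The penalty, the contrast and the selected pair are
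\begin{align}
\pen_\mu&=\sqrt{2\hat V_\mu x_\mu/N}+6U_\mu x_\mu/N+\sqrt{H_\mu x_\mu/N},\notag\\
\contr_\mu&=\max_{\mu'\in\mathcal M}\big(|\hat\lambda_{\mu'}-\hat\lambda_{\mu\wedge\mu'}|
-\pen_{\mu'}-\pen_{\mu\wedge\mu'}\big)_+,\notag\\
\hat\mu&\in\operatorname*{arg\,min}_{\mu\in\mathcal M}\{\contr_\mu+\pen_\mu\}.\label{eq:sel}
\end{align}
They depend only on the data and on $c,q,\Lambda,L$. Put
\[
\pen_\mu^*=\max_{\mu'\le\mu}\pen_{\mu'},\qquad
\Xi=\max_{\mu\in\mathcal M}\big(|\hat\lambda_\mu-\check\lambda_\mu|-\pen_\mu\big)_+ .
\]

\begin{lemma}[Key Argument]\label{lem:key}
For every $\mu\in\mathcal M$,
$\ |\hat\lambda_{\hat\mu}-\lambda(f)|\le3\mathcal B_\mu+5(\pen_\mu^*+\Xi+S)$.
\end{lemma}

\begin{proof}
Inserting $\hat\lambda_{\mu\wedge\hat\mu}$ and using \eqref{eq:sel}, we get
\[
|\hat\lambda_{\hat\mu}-\hat\lambda_\mu|
\le\contr_\mu+\pen_{\hat\mu}+\contr_{\hat\mu}+\pen_\mu+2\pen_{\mu\wedge\hat\mu}
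\le2\contr_\mu+4\pen_\mu^* .
\]
By Lemma~\ref{lem:err}, $\contr_\mu\le\mathcal B_\mu+2\Xi+2S$ and
$|\hat\lambda_\mu-\lambda(f)|\le\mathcal B_\mu+\pen_\mu+\Xi+S$.
\end{proof}

\begin{lemma}[Concentration and Size of the Penalty]\label{lem:pen}
Let $\Delta_k=ek(1\vee W_k)$ and
\[
\rho_N(k)=\big(1+kN^{1/q-1}\ln\Delta_k\big)\ln\Delta_k .
\]
Then $\E\,\Xi^2\le\C/N$, and $\E(\pen_\mu^*)^2\le\C e^{10\ell}\rho_N(k)W_k/N$ for every $\mu=(k,\ell)$.
\end{lemma}

\begin{proof} See Appendix~\ref{app:pen}. \end{proof}

\begin{theorem}[Data-Driven Risk]\label{thm:main}
Under Assumption~\ref{ass:A}, for all $N\ge1$, $M\ge400$ and $1\le L\le\ln M$,
\begin{multline*}
\E|\hat\lambda_{\hat\mu}-\lambda(f)|^2\le\C\inf_{k\in\N,\ \ell\le L}
\bigg\{\|\Lambda\MX\one_k^C\|_1^2+e^{10\ell}\,\frac{\rho_N(k)}N\Big\|\frac{\Lambda\one_k}{\Me}\Big\|_2^2
+\Big\|\frac{\Lambda\MX}{1\vee(\ell\wedge d)M|\Me|^2}\Big\|_1^2\bigg\}\\
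+\frac\C N+\C\rem_M ,
\end{multline*}
where $\C$ depends on $D$ only.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:err}, \ref{lem:key} and \ref{lem:pen} give the claim with the infimum restricted to
$k\le N^2$. If $k>N^2$, then $\rho_N(k)\ge N$, and Lemma~\ref{lem:planch} yields
\[
\|\Lambda\MX\one_k\|_1^2\le\|\MY\|_2^2\,W_k\le D^2\rho_N(k)W_k/N .
\]
Since $\rho_N(k)W_k$ is non-decreasing in $k$, the expression in braces at $(N^2,\ell)$ is at most $\C$
times its value at $(k,\ell)$.
\end{proof}

\begin{remark}[Comparison with JS, Theorem 4.14]\label{rem:comp}
We compare on the grid $\N$, which is their case $\kappa=1$. With $\Delta_k'=2k^2(1\vee kW_k)$ and
$l_k=1\vee\ln\Delta_k'$, their penalty factor is $l_k\,(1\vee2kl_k(\Delta_k')^{1/(q-1)}/N)$. Our
$\rho_N(k)$ is at most a numerical multiple of it. Indeed, $k\Delta_k\le2\Delta_k'$, and hence
$kN^{1/q-1}\ln\Delta_k>1$ implies $N^{1/q}\le2(\Delta_k')^{1/(q-1)}$.

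For $L=1$, the third term in the braces is at most $\rem_M=\|\Lambda\MX\Gamma\|_1^2$. Up to constants,
Theorem~\ref{thm:main} is then their inequality without its last term
$\|\Lambda\MX\one^C_{K_M}\|_1^2$, the bias at their largest reliable frequency $K_M$. It needs $q\ge2$
rather than $q\ge3$. It does not need their seventh and logarithmic moments of $\eps^{c-1}$, a lower bound
on $|\Me|$ near the origin, or a large $N$.

The default $L$ also keeps their rates in the two mixed smoothness regimes, by taking $\ell=1$ in the
infimum. Bounding $\rem_M$ by a supremum as in the proof of Corollary~\ref{cor:max} gives $O(1/M)$ for a
supersmooth signal with an ordinary smooth error. It gives $O((\ln M)^{-\alpha-1/(4b)})$ for an ordinary
smooth signal with $|\Me(t)|\gtrsim\exp(-|t|^{2b})$.
\end{remark}

\begin{corollary}[Data-Driven Maximal Inequality]\label{cor:dd}
Let $L=\lfloor\ln M\rfloor$. Suppose that $2(s+b)>q/(q-1)$, which is automatic for $s\ge1/2$. Then
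\[
\sup_{\mathcal C(s,b)}\E|\hat\lambda_{\hat\mu}-\lambda(f)|^2\lesssim\Psi(N',M).
\]
\end{corollary}

\begin{proof}
Take $(k,\ell)$ as in Corollary~\ref{cor:max}, with $N'$ in place of $N$. Then
$k\lesssim N^{1/(2(s+b))}$, so $\ln\Delta_k\lesssim\ln(eN)$ and $kN^{1/q-1}\ln\Delta_k\lesssim1$. Hence
$\rho_N(k)/N\lesssim1/N'$. Insert \eqref{eq:class} into Theorem~\ref{thm:main} and repeat Step~II of the
proof of Corollary~\ref{cor:max}.
\end{proof}

\begin{illustration}[Rates of Convergence]\label{ill:rates}
The table compares the upper bounds for $\alpha<1$ in terms of $\nu=NM^{-(s+b)/b}$. We abbreviate
$\Pi_M=((\ln M)^{2+2\rho}/M)^\alpha$.
\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{JS} & \multicolumn{2}{c}{this paper}\\
regime & oracle & data-driven & $\Psi(N,M)$ & data-driven\\
\midrule
$\nu\le1$ & $N^{-\gamma}$ & $(N')^{-\gamma}+\Pi_M$ & $N^{-\gamma}$ & $(N')^{-\gamma}$\\
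$\nu=(\ln M)^\delta$, $\delta>1$ & $M^{-\alpha}$ & $\Pi_M$ & $(M\ln\ln M)^{-\alpha}$ & $(M\ln\ln M)^{-\alpha}$\\
$\ln\nu=(\ln M)^\delta$, $0<\delta<1$ & $M^{-\alpha}$ & $\Pi_M$ & $(M\ln^\delta M)^{-\alpha}$ & $(M\ln^\delta M)^{-\alpha}$\\
$\nu\ge M^\delta$, $\delta>0$ & $M^{-\alpha}$ & $\Pi_M$ & $(M\ln M)^{-\alpha}$ & $(M\ln M)^{-\alpha}$\\
\bottomrule
\end{tabular}
\end{center}
In the two middle rows, $\Psi(N,M)$ is of larger order than the sum of its limits as $M\to\infty$ and as
$N\to\infty$. For $\alpha\ge1$ our data-driven rate is $(N')^{-\gamma}+1/M$, with no logarithm of $M$ at
$\alpha=1$.
\end{illustration}

\section{Linear Functional Estimation -- Lower Bounds}\label{sec:lower}

\begin{assumption}[Lower Bounds]\label{ass:B}
In the setting of Definition~\ref{def:class}, let $c=1$ and $s\ge1/2$. For some $x_o>0$, the function
$\Lambda(t)x_o^{-2\pi\iota t}t^{-p}$ has a limit $\Lambda_\infty\ne0$ as $t\to+\infty$.
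\end{assumption}

The condition on $\Lambda$ holds for the density and all its derivatives. Replacing $X$ by $X/x_o$, we may
take $x_o=1$. We describe $X,\eps,Y$ by the densities of their logarithms. The Mellin transforms are then
the Fourier transforms $\mathcal Fg(t)=\int g(u)e^{2\pi\iota tu}du$ of these densities, and
\eqref{eq:mom} only asks that the density of $\ln\eps$ be at most $D$.

\subsection{A Family of Hypotheses}

Let $\sg_0(u)=4(2\pi u-\sin2\pi u)/(2\pi u)^3$. This is a density with $\sg_0\le2/3$ and
$\mathcal F\sg_0(t)=(1-|t|)_+^2$. Put $\ff_0(u)=\sg_0(u/4)/4$ and $\hh_0=\ff_0*\sg_0$. All three densities
are bounded below by a multiple of $\jb u^{-2}$.

Fix a smooth even function $\chi\colon\R\to[0,1]$ supported in $[-\frac34,\frac34]$, with
$\chi(t)+\chi(t-1)=1$ on $[0,1]$. Then $\chi=1$ on $[-\frac14,\frac14]$. Let $\psi(t)=\chi(3t)$. The inverse
Fourier transforms $\check\chi,\check\psi$ are real Schwartz functions. With
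$\omega=\Lambda_\infty/|\Lambda_\infty|$ and real sequences $x,v,z$, define
\begin{align*}
\sg_x&=\sg_0+\sum_{j\ge1}x_je_j,\qquad e_j(u)=2\check\chi(u)\operatorname{Re}\big(\iota^je^{-2\pi\iota ju}\big),\\
\ff_v(u)&=\ff_0(u)+2\check\psi(u)\operatorname{Re}\Big(\omega\sum_{j\ge2}v_je^{-2\pi\iota ju}\Big),\\
\hh_z(u)&=\hh_0(u)+2\check\psi(u)\operatorname{Re}\Big(\omega\sum_{j\ge2}z_j\iota^je^{-2\pi\iota ju}\Big).
\end{align*}
The factors $\iota^j$ allow the signs of the $x_j$ to vary freely without creating zeros of
$\mathcal F\sg_x$. Put $\|x\|_\circ=\sup_u|\sum_jx_je^{\iota ju}|$ if the series converges uniformly, and
$\|x\|_\circ=\infty$ otherwise.

\begin{lemma}[Properties of the Family]\label{lem:family}
There are constants $\eta_0\in(0,1)$ and $C_1$ such that the following holds whenever
$\|x\|_\circ\le\eta_0$ and $v,z,z'$ are finitely supported with $\ell^1$-norms at most $\eta_0$.
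\begin{enumerate}
\item[(i)] $\ff_v,\sg_x,\hh_z$ are densities, $\sg_x\le1$, and $\ff_v*\sg_x=\hh_{vx}$, where $vx=(v_jx_j)_j$.
\item[(ii)] $\int e_j=0$, $\int e_j^2/\sg_x\le\eta_0^{-2}$, and $\KL(\hh_z\|\hh_{z'})\le C_1\sum_j(z_j-z_j')^2$.
\item[(iii)] If $|x_j|\gtrsim j^{-b}$ for all $j$, then $|\mathcal F\sg_x(t)|\gtrsim\jb t^{-b}$ for all $t$.
\end{enumerate}
Moreover, there is a sequence $x^\circ$ with $|x_j^\circ|\asymp j^{-b}$ such that
$\|x^\circ\one_I\|_\circ\le\eta_0/4$ for every finite or infinite interval $I\subseteq\N$.
\end{lemma}

\begin{lemma}[Moment Matching]\label{lem:match}
For every $n\in\N$ there is a random variable $\vartheta$ with $1/(4n)\le|\vartheta|\le1$ such that
$\E\vartheta^i=0$ for all odd $i\le n$ and $\E[1/(4n\vartheta)]\ge1/3$.
\end{lemma}

For $1\le n\le\lceil\ln M\rceil$ set
\begin{equation}\label{eq:K}
K=\lceil(nM)^{1/(2b)}\rceil,\qquad J_K=\{K+1,\dots,2K\},\qquad\tau^2=\eta_0^2\,n/(e^3M).
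\end{equation}
Given signs $\varsigma\in\{-1,1\}^{J_K}$, draw independent copies $\vartheta_j$ of $\vartheta$ and let
\begin{equation}\label{eq:x}
x_j=\tau\varsigma_j\vartheta_j\quad(j\in J_K),\qquad x_j=x_j^\circ\quad(j\notin J_K).
\end{equation}
On $J_K$ we have $|x_j|\ge\tau/(4n)\gtrsim K^{-b}$, so $|x_j|\gtrsim j^{-b}$ for all $j$. Now draw
$\ln\eps_1,\dots,\ln\eps_M$ independently from $\sg_x$ if $\|x\|_\circ\le\eta_0$, and from $\sg_0$
otherwise. Let $\mathsf Q_\varsigma$ be the resulting mixture law of the error sample.

\begin{lemma}[Hidden Signs]\label{lem:hidden}
If $M$ exceeds a constant depending on $b$, then $\P(\|x\|_\circ>\eta_0)\le M^{-2}$ for every $\varsigma$,
and $\TV(\mathsf Q_\varsigma,\mathsf Q_{\varsigma'})\le e^{-n}$ whenever $\varsigma$ and $\varsigma'$ differ
in one coordinate.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lower}.

\subsection{Minimax and Adaptive Optimality}

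Let $f_\circ$ be the density of $X$ when $\ln X$ has density $\ff_0$. Its Mellin transform has compact
support. For an estimator $\hat T$ write
\[
\mathcal R=\sup_{(f,f_\eps)\in\mathcal C(s,b)}\E|\hat T-\lambda(f)|^2,\qquad
\mathcal R_\circ=\sup_{f_\eps:\,(f_\circ,f_\eps)\in\mathcal C(s,b)}\E|\hat T-\lambda(f_\circ)|^2 .
\]

\begin{theorem}[Lower Bounds]\label{thm:lower}
Under Assumption~\ref{ass:B} there is $r_0=r_0(s,b)$ such that the following holds for $r\ge r_0$ and $D\ge1$.
\begin{enumerate}
\item[(i)] For all $N,M\ge1$, every estimator satisfies $\mathcal R\gtrsim\Psi(N,M)$.
\item[(ii)] For every $\beta>0$ there are $c_\beta>0$ and $N_\beta$ such that, for $N,M\ge N_\beta$, every
estimator with $\mathcal R_\circ\le\Psi(N',M)^{1+\beta}$ satisfies $\mathcal R\ge c_\beta\Psi(N',M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:test} four times. The value of the functional at $\ff_v$ is
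$\lambda(f_\circ)+\sum_jv_j\lambda_j$, where
$\lambda_j=2\operatorname{Re}(\omega\int\Lambda(-t)\psi(t-j)dt)$. By Assumption~\ref{ass:B} there is
$K_0\ge1$ such that $\lambda_j>0$ and $\lambda_j\asymp j^p$ for $j\ge K_0$. For $K\ge K_0$ and
$\eta\in(0,\eta_0]$ let
\[
\delta=\eta K^{-s-1/2},\qquad\Delta=\delta\sum_{j\in J_K}\lambda_j\asymp\eta K^{-a/2}.
\]
If $v$ is supported on $J_K$ and $|v_j|\le\delta$, then $\sum|v_j|\le\eta_0$ because $s\ge1/2$, and
$\|\jb\cdot^s\mathcal F\ff_v\|_2$ is bounded in terms of $s$. By Lemma~\ref{lem:family}, all pairs
$(\ff_v,\sg_x)$ with $\|x\|_\circ\le\eta_0$ used below lie in $\mathcal C(s,b)$ once $r\ge r_0(s,b)$.
Let $\zeta\in\{1,\ln(eN)\}$. The hidden constants in Steps II and IV do not depend on $\eta$ or $\zeta$.

\textbf{Step I: the term $1/M$.} Take $K=K_0$, $\eta=\eta_0$ and $j=K_0+1$. Let $x=x^\circ$, and let $v$ have
the single non-zero entry $v_j=\delta$. Obtain $x',v'$ by multiplying $x_j$ and dividing $v_j$ by
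$1+M^{-1/2}$. Then $\|x'\|_\circ\le\eta_0/2$ and $v'x'=vx$, so the law of $Y$ is unchanged. The
Kullback--Leibler divergence between the error samples is at most $(x_j^\circ)^2\eta_0^{-2}\le1/16$. The two
functionals differ by a multiple of $M^{-1/2}$. Hence $\mathcal R\gtrsim1/M$.

\textbf{Step II: the term in $N$.} Take $K=K_0\vee\lceil(N/\zeta)^{1/(2(s+b))}\rceil$ and $x=x^\circ$. Let
$v=0$ under $\mathsf P_0$ and $v=\delta\one_{J_K}$ under $\mathsf P_1$. Lemma~\ref{lem:test} applies with
$\pi_0=0$, and
\begin{equation}\label{eq:II}
\Delta^2\asymp\eta^2(N/\zeta)^{-\gamma},\qquad
\KL(\mathsf P_1\|\mathsf P_0)\lesssim N\delta^2K^{1-2b}\le\eta^2\zeta .
\end{equation}

\textbf{Step III: the term $(M\ln M)^{-\alpha}$.} In this step and the next, $M$ is large and we use
\eqref{eq:K} and \eqref{eq:x}. For $y\in\{-1,0,1\}^{J_K}$ put
\[
v_j=\frac{\delta y_j}{4n\varsigma_j\vartheta_j}\quad(j\in J_K),\qquad\theta=\frac{\delta\tau}{4n}.
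\]
Then $|v_j|\le\delta$ and $vx=\theta y$. Given $(\varsigma,y,\vartheta)$, we draw the $\ln Y_i$ from
$\hh_{\theta y}$, independently of the error sample. Whenever $\|x\|_\circ\le\eta_0$, the data then follow
the model with the pair $(\ff_v,\sg_x)$. Given only $(\varsigma,y)$, their law is
$\hh_{\theta y}^{\otimes N}\otimes\mathsf Q_\varsigma$. The variable
$T=\delta\sum_{j\in J_K}\lambda_j/(4n\vartheta_j)$ has mean at least $\Delta/3$ and variance
$O(\Delta^2/K)$. Hence $\P(T<\Delta/4)\lesssim1/K$.

Now take $n=\lceil\ln M\rceil$, $\eta=\eta_0$ and $y\equiv1$. Let $\varsigma\equiv-1$ under $\mathsf P_0$
and $\varsigma\equiv1$ under $\mathsf P_1$. The functional equals $\lambda(f_\circ)-T$ and
$\lambda(f_\circ)+T$, respectively. Changing one sign at a time, Lemma~\ref{lem:hidden} gives
$\TV(\mathsf P_0,\mathsf P_1)\le Ke^{-n}\le K/M$, which tends to zero because $b>1/2$. By
Lemma~\ref{lem:test}(i), $\mathcal R\gtrsim\Delta^2\asymp(M\ln M)^{-\alpha}$ for every $N$.

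\textbf{Step IV: interaction of the two samples.} Suppose that $\nu\le M^{1/(6b)}$, and take
$n=\lceil\ln(e+\nu/\zeta)\rceil\asymp\ell^\diamond(N/\zeta,M)$. Let $\varsigma$ be uniformly distributed
under both hypotheses. Put $y=0$ under $\mathsf P_0$ and $y=\varsigma$ under $\mathsf P_1$. Then
$f=f_\circ$ under $\mathsf P_0$, and the functional equals $\lambda(f_\circ)+T$ under $\mathsf P_1$. So
Lemma~\ref{lem:test} applies with $\pi_0=M^{-2}$.

The error sample has the same law under both hypotheses. Let $\bar\varsigma^{(i)}$ be the conditional mean
of $\varsigma$ under $\mathsf P_1$, given the error sample and $Y_1,\dots,Y_{i-1}$. Since $\hh_z$ is affine
in $z$, the corresponding conditional density of $\ln Y_i$ is $\hh_{\theta\bar\varsigma^{(i)}}$. Under
$\mathsf P_0$ it is $\hh_0$. The chain rule and Lemma~\ref{lem:family}(ii) give
\[
\KL(\mathsf P_1\|\mathsf P_0)\le C_1\theta^2\sum_{i=1}^N\sum_{j\in J_K}\E\big(\bar\varsigma_j^{(i)}\big)^2 .
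\]
Put $\varkappa=C_1N\theta^2$. Since $|\bar\varsigma^{(i)}_j|\le1$, Jensen's inequality yields
\[
\E\big(\bar\varsigma_j^{(i)}\big)^2\le\E\big|\E[\varsigma_j\mid\text{all data},\,(\varsigma_l)_{l\ne j}]\big|
\le e^{-n}+\sqrt{2\varkappa}.
\]
For the last bound, note that the middle term is the total variation distance between the two laws
$\hh_{\theta\varsigma}^{\otimes N}\otimes\mathsf Q_\varsigma$ with $\varsigma_j=\pm1$, averaged over the
other signs. We bound it by Lemma~\ref{lem:hidden} for the second factor and by Pinsker's inequality for the
first. Since $K\ge M^{1/(2b)}$, we have $K\varkappa\lesssim\eta^2NK^{-2s}/M\le\eta^2\nu$. Therefore
\begin{equation}\label{eq:IV}
\Delta^2\asymp\eta^2\big(M\ell^\diamond(N/\zeta,M)\big)^{-\alpha},\qquad
\KL(\mathsf P_1\|\mathsf P_0)\lesssim\eta^2\nu e^{-n}+\eta^3\nu^{3/2}M^{-1/(4b)}\lesssim\eta^2\zeta .
\end{equation}

\textbf{Step V: conclusion.} For (i), take $\zeta=1$ and $\eta=\eta_0$. The divergences in \eqref{eq:II} and
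\eqref{eq:IV} are bounded. Lemma~\ref{lem:test}(ii) gives $\mathcal R\gtrsim N^{-\gamma}$, and also
$\mathcal R\gtrsim(M\ell^\diamond(N,M))^{-\alpha}$ if $M$ is large and $\nu\le M^{1/(6b)}$. If $M$ is large
and $\nu>M^{1/(6b)}$, then $\ell^\diamond(N,M)\gtrsim\ln M$ and Step~III gives the same bound. Step~I gives
the term $1/M$, which also covers bounded $M$.

For (ii), write $\Psi'=\Psi(N',M)$ and consider the largest of its three terms. If it is $1/M$, use Step~I.
If it is the third term and $\nu>M^{1/(6b)}$, then $\ln(eN)\lesssim\ln\nu$. Hence
$\ell^\diamond(N',M)\gtrsim\ln M$, and Step~III applies. In the two remaining cases take $\zeta=\ln(eN)$ in
\eqref{eq:II} or \eqref{eq:IV}, so that $\Delta^2\asymp\eta^2\Psi'$. In both cases
$\Psi'+\pi_0\lesssim N^{-c_1}$ for some $c_1>0$; in the setting of Step~IV this holds because $N$ is at
most a power of $M$. The second alternative of Lemma~\ref{lem:test}(ii) would then imply
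\[
\eta^{-2}N^{-c_1\beta}+N^{-c_1}\gtrsim(eN)^{-C\eta^2}
\]
with $C$ independent of $\eta$. Fix $\eta$ with $C\eta^2<c_1(\beta\wedge1)$. The display is false for large
$N$, so $\mathcal R\ge\Delta^2/256$.
\end{proof}

\begin{remark}[Optimality]\label{rem:opt}
By Corollary~\ref{cor:max} and Theorem~\ref{thm:lower}(i), the minimax risk is of order $\Psi(N,M)$ for all
$N,M$. (For $M<400$ the zero estimator attains this order.) Now let $\alpha<1$ and $s'>s$, and let $r$ be
so large that $f_\circ$ also lies in the ball of smoothness $s'$. The rate of Corollary~\ref{cor:dd} for
$s'$ is $O(\Psi(N',M)^{1+2\beta})$ for some $\beta>0$. By (ii), any estimator that attains this rate on
$\mathcal C(s',b)$ has maximal risk at least of order $\Psi(N',M)$ on $\mathcal C(s,b)$ for large $N,M$.

The hypotheses above use compactly supported perturbations of the transforms. For $c\ne1$, condition
\eqref{eq:mom} makes the transforms analytic, so this construction is not available. Whether $\Psi$ is also
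the exact rate for $c\ne1$ remains open.
\end{remark}

\section*{References}
\addcontentsline{toc}{section}{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Audibert, J.-Y., R. Munos and C. Szepesv\'ari (2009). Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoret. Comput. Sci.} 410, 1876--1902.

Belomestny, D. and A. Goldenshluger (2020). Nonparametric density estimation from observations with multiplicative measurement errors. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 36--67.

Brenner Miguel, S., F. Comte and J. Johannes (2023). Linear functional estimation under multiplicative measurement error. \emph{Bernoulli} 29, 2247--2271.

Brenner Miguel, S., J. Johannes and M. Siebel (2024). Multiplicative deconvolution under unknown error distribution. \emph{Electron. J. Stat.} 18, 4795--4850.

Butucea, C. and F. Comte (2009). Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli} 15, 69--98.

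Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Comte, F. and C. Lacour (2010). Pointwise deconvolution with unknown error distribution. \emph{C. R. Math.} 348, 323--326.

Comte, F. and C. Lacour (2011). Data-driven density estimation in the presence of additive noise with unknown distribution. \emph{J. R. Stat. Soc. B} 73, 601--627.

Dattner, I., M. Rei\ss{} and M. Trabs (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. \emph{Bernoulli} 22, 143--192.

DeVore, R. A. and G. G. Lorentz (1993). \emph{Constructive Approximation}. Springer.

Engl, H. W., M. Hanke and A. Neubauer (1996). \emph{Regularization of Inverse Problems}. Kluwer.

Goldenshluger, A. (1999). On pointwise adaptive nonparametric deconvolution. \emph{Bernoulli} 5, 907--925.

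Goldenshluger, A. and O. Lepski (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 1608--1632.

Jiao, J., K. Venkat, Y. Han and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory} 61, 2835--2885.

Johannes, J. and M. Schwarz (2013). Adaptive circular deconvolution by model selection under unknown error distribution. \emph{Bernoulli} 19, 1576--1611.

Johannes, J. and M. Siebel (2026). Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.

Kappus, J. and G. Mabon (2014). Adaptive density estimation in deconvolution problems with unknown error distribution. \emph{Electron. J. Stat.} 8, 2879--2904.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

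Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Ma, C., B. Zhu, J. Jiao and M. J. Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. \emph{IEEE Trans. Inform. Theory} 68. arXiv:2101.07781.

Nemirovsky, A. S. and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. \emph{J. Nonparametr. Stat.} 7, 307--330.

Rudin, W. (1959). Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10, 855--859.

Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. \emph{Biometrika} 76, 751--761.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.
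\par}

\appendix

\section{Proofs of Section \ref{sec:upper}}

\subsection{Proof of Proposition \ref{prop:inv}}\label{app:inv}

We write $\phi=\Me(t)$ and drop $t$ and the index $\ell$ where possible. Let
\begin{gather*}
\sigma^2=1\vee\E\eps^{2(c-1)},\qquad\kappa=(1\vee\sigma/\hat\sigma)(1+4D/n)^{1/4},\\
m=\tau\vee|\phi|,\qquad m_0=M^{-1/2}\vee|\phi|\le m,\qquad\xi=|\hat m-m|/\tau .
\end{gather*}
Since $\hat m\ge\tau$, we have $m/\hat m\le1+\xi$.

\textbf{Step I: the pilot.} Lemma~\ref{lem:iid}(ii) gives $\P(\hat\sigma<\sigma)\le e^{-|I_0|/(2D)}$. Using
$\hat\sigma\ge1$, $\sigma^2\le D$, $\ell\le\ln M$ and $\ell/n\le120(\ln M)^2/M$, we obtain
\begin{equation}\label{eq:kappa}
\E[\hat\sigma^4\kappa^{16\ell}]\le e^{16D\ell/n}\big(2+2D+D^{8\ln M}e^{-|I_0|/(2D)}\big)\le\C .
\end{equation}
If $\xi>x$, then at least $10\ell$ of the $A_i$ differ from $\phi$ by more than $\tau x$. Given
$\hat\sigma$, these events are independent, and by Chebyshev's inequality each has probability at most
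$(\kappa/(16x))^2$. A union bound over at most $2^{20\ell}$ subsets gives
$\P(\xi>x\mid\hat\sigma)\le(\kappa/(8x))^{20\ell}$. Integrating,
\begin{equation}\label{eq:xi}
\E[\xi^j\mid\hat\sigma]\le5(\kappa/8)^j\qquad(0<j\le16\ell).
\end{equation}

\textbf{Step II: proof of (i).} Let $y=|\phi|/\hat m\le1+\xi$ and $\beta=1\wedge\tau/(\ell|\phi|)$. If
$|\phi|\ge\tau$ and $y\le2$, then $|1-y|/y=\tau\xi/|\phi|$, and Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:star}
|P_\ell(y)|\le6\xi\beta .
\end{equation}
There are four cases.
\begin{itemize}
\item If $\xi\le1$ and $|\phi|\ge\tau$, then \eqref{eq:star} applies.
\item If $\xi\le1$ and $|\phi|<\tau$, then $|\phi|/(2\tau)\le y\le1$, so $|P_\ell(y)|\le4\beta$.
\item If $\xi>1$ and $|\phi|\ge2\tau\xi$, then $\hat m\ge|\phi|/2$, so \eqref{eq:star} applies.
\item If $\xi>1$ and $|\phi|<2\tau\xi$, then $|P_\ell(y)|\le(4\xi)^{2\ell}$ and
$1/\beta\le2\ell\xi\le(4\xi)^\ell$.
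\end{itemize}
In every case $|P_\ell(y)|\le\beta\,(6+(4\xi)^{3\ell})$. Also
$\beta^2\le\C\hat\sigma^2(1\vee\ell M|\phi|^2)^{-1}$. Applying this to each index $j$ between $\ell$ and $L$,
\[
(R_\ell^*)^2\le\C\,(1\vee\ell M|\phi|^2)^{-2}\,\hat\sigma^4\Big(1+\sum_{j=1}^L(4\xi_j)^{12j}\Big).
\]
By \eqref{eq:kappa} and \eqref{eq:xi}, $\E[\hat\sigma^4(4\xi_j)^{12j}]\le\C\,2^{-12j}$. This proves (i).

\textbf{Step III: proof of (ii).} By Lemma~\ref{lem:iid}(i),
\[
\E|B_i-\E B_i|^4\le\frac{3\sigma^4}{n^2}+\frac{16D}{n^3}\le\frac{4\sigma^4}{n^2}\Big(1+\frac{4D}n\Big)
\le\Big(\frac{\kappa\tau}8\Big)^4 ,
\]
where the last inequality holds for every value of $\hat\sigma$. Put $\Theta=1+\xi+\kappa/8$. Then
\begin{equation}\label{eq:Theta}
\|B_i\|_{\P,4}\le\Theta\hat m,\qquad1/\hat m\le\Theta/m_0,\qquad\|\Theta^{4\ell}\|_{\P,4}\le\C\,4^\ell .
\end{equation}
For the last bound, \eqref{eq:xi} shows that the conditional $L^{16\ell}$-norm of $\Theta$ given
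$\hat\sigma$ is at most $\kappa(1+5^{1/16}/8+1/8)\le\sqrt2\,\kappa$, and we then use \eqref{eq:kappa}.
Given the observations in $I_0\cup I_1$, the $B_i$ are independent. So the conditional $L^4$-norm of
$\hat w_\ell$ is at most
\[
\sum_j|a_{\ell,j}|\,\Theta^{2j-1}/\hat m\le16^\ell\,\Theta^{4\ell}/m_0 .
\]
Since $|\phi|\le m_0$, claim (ii) follows from \eqref{eq:Theta}.

\textbf{Step IV: proof of (iii).} Telescoping each product gives
\[
\phi\,(\hat w_\ell-\tilde w_\ell)=\sum_{j=1}^{2\ell}a_{\ell,j}\sum_{i=1}^{2j-1}(B_i-\E B_i)\,G_{ij},\qquad
G_{ij}=\frac{\phi}{\hat m^{2j}}\prod_{l<i}B_l\prod_{i<l\le2j-1}\E B_l .
\]
The process $G_{ij}$ is independent of the block that defines $B_i$. By \eqref{eq:Theta},
\[
\|G_{ij}(t)\|_{\P,2}\le|\phi|\,m_0^{-2}\,\|\Theta^{4\ell}\|_{\P,2}\le\C\,4^\ell/m_0=\C\,4^\ell\sqrt M\,\Gamma(t).
\]
Condition on $G_{ij}$ and apply Lemma~\ref{lem:planch} to the $n$ independent summands of $B_i$. This gives
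\[
\E\Big|\int hG_{ij}\,(B_i-\E B_i)\Big|^2\le\frac Dn\int|h|^2\,\E|G_{ij}|^2\le\C\,\ell\,16^\ell\|h\Gamma\|_2^2 .
\]
Likewise $\E|G_{ij}(t)(B_i-\E B_i)(t)|^2\le\C\,\ell\,16^\ell\Gamma(t)^2$. Summing the square roots over $i$
and $j$ with the weights $|a_{\ell,j}|$ gives both claims with the factor
$\C\,\ell^{3/2}64^\ell\le\C e^{5\ell}$. \qed

\subsection{Proof of Lemma \ref{lem:pen}}\label{app:pen}

\textbf{Step I: the term $\Xi$.} Condition on the error sample and drop the index $\mu$. Then $H,U,x$ are
fixed. By Lemma~\ref{lem:iid}(iii), outside an event $\Omega$ of conditional probability at most $3e^{-x}$,
the first two terms of the penalty bound $|\hat\lambda-\E_Y\hat\lambda|$. With \eqref{eq:trunc},
\[
\big(|\hat\lambda-\check\lambda|-\pen\big)_+\le|\hat\lambda-\E_Y\hat\lambda|\,\one_\Omega
+(D^2-\sqrt x)_+\sqrt{H/N}.
\]
Here $(D^2-\sqrt x)_+^2\le\C e^{-x/2}$. Since $U^2\le2kNH$, Lemma~\ref{lem:iid}(i) gives
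\[
\E_Y|\hat\lambda-\E_Y\hat\lambda|^4\le3D^4H^2/N^2+4U^2D^2H/N^3\le\C kH^2/N^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\E_Y\big(|\hat\lambda-\check\lambda|-\pen\big)_+^2\le\C e^{-x/2}\sqrt k\,H/N\le\C k^{-3/2}\ell^{-2}/N .
\]
Summing over $(k,\ell)$ gives $\E\,\Xi^2\le\C/N$.

\textbf{Step II: the penalty.} Put $H_*=\sum_{j\le\ell}\|\Lambda\hat w_j\one_k\|_2^2$, and define $U_*,x_*$
like $U_\mu,x_\mu$ with $H_*$ in place of $H_\mu$. These quantities dominate $H_{\mu'},U_{\mu'},x_{\mu'}$
for all $\mu'\le\mu$. If $H_*=0$, then $\pen_\mu^*=0$, so assume $H_*>0$ and hence $W_k>0$. From
$e^z\le1+2z$ on $[0,1]$ and \eqref{eq:trunc} we get
$\E_Y\exp(N\hat V_{\mu'}/U_*^2)\le\exp(2ND^2H_*/U_*^2)$. Jensen's inequality then yields
\[
\E_Y\max_{\mu'\le\mu}\hat V_{\mu'}\le2D^2H_*+U_*^2\ln(k\ell)/N .
\]
Consequently,
\[
\E_Y(\pen_\mu^*)^2\le\C\,\frac{H_*x_*}N\big(1+kN^{1/q-1}x_*\big).
\]
Write $H_*=4096^\ell W_kQ$. Minkowski's inequality and Proposition~\ref{prop:inv}(ii) give $\E Q^2\le\C$,
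and so $\E[Q\ln^2(e+Q)]\le\C$. Finally, $x_*\le\C\,\ell\,\ln(\Delta_k)\ln(e+Q)$ and
$\ell^2\,4096^\ell\le\C e^{10\ell}$. Taking expectations proves the second claim. \qed

\section{Proofs of Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:family}]
Choose $C_0\ge1$ with $|\check\chi|\le C_0\sg_0$ and $|\check\psi|\le C_0(\ff_0\wedge\hh_0)$, and put
$\eta_0=1/(4C_0)$. Then $\sg_x/\sg_0$, $\ff_v/\ff_0$ and $\hh_z/\hh_0$ take values in $[\frac12,\frac32]$.
For $t\ge0$,
\begin{gather*}
\mathcal F\sg_x(t)=(1-t)_+^2+\sum_{j\ge1}\iota^jx_j\chi(t-j),\qquad
\mathcal F\ff_v(t)=(1-4t)_+^2+\omega\sum_{j\ge2}v_j\psi(t-j),\\
\mathcal F\hh_z(t)=(1-t)_+^2(1-4t)_+^2+\omega\sum_{j\ge2}\iota^jz_j\psi(t-j).
\end{gather*}
All three equal $1$ at $t=0$. Moreover, $\mathcal F\sg_x=\mathcal F\sg_0$ on $[0,\frac14]$, and
$\mathcal F\sg_x=\iota^jx_j$ on the support of $\psi(\cdot-j)$ for $j\ge2$. Since $|x_j|\le\|x\|_\circ<1$,
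the sequence $vx$ is admissible. This proves (i).

Next, $\int e_j=\mathcal Fe_j(0)=0$ and $\int e_j^2/\sg_x\le8C_0^2\le\eta_0^{-2}$. Bounding the
Kullback--Leibler divergence by the $\chi^2$-divergence,
\[
\KL(\hh_z\|\hh_{z'})\le8\int\frac{\check\psi(u)^2}{\hh_0(u)}\Big|\sum_j(z_j-z_j')\iota^je^{-2\pi\iota ju}\Big|^2du .
\]
The weight $\check\psi^2/\hh_0$ decays rapidly, so its periodisation is bounded. Parseval's identity on
$[0,1]$ gives (ii).

On $[0,1]$ we have $|\mathcal F\sg_x|\ge\frac1{16}\wedge|x_1|$. On $[j,j+1]$ with $j\ge1$, one of the two
remaining summands is real and the other is imaginary. Hence
\[
|\mathcal F\sg_x(t)|^2=x_j^2\chi(t-j)^2+x_{j+1}^2\chi(t-j-1)^2\ge\tfrac12\,(x_j^2\wedge x_{j+1}^2),
\]
which gives (iii).

Finally, let $\epsilon_j$ be the signs of Lemma~\ref{lem:anal}(ii). Since $b>1/2$, summation by parts shows
that $\sum_j\epsilon_jj^{-b}e^{\iota ju}$ converges uniformly and has uniformly bounded partial sums. Take
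for $x^\circ$ a small multiple of $(\epsilon_jj^{-b})_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:match}]
Let $E=\{z:1/(4n)\le|z|\le1\}$ and $\varphi(z)=1/(4nz)$. Let $P$ be a real polynomial of degree at most $n$,
and put $\delta=\sup_E|\varphi-P|$ and $A=\sup_{[-1,1]}|P|$. By Lemma~\ref{lem:anal}(i),
$|P'|\le\frac43nA$ on $[-\frac14,\frac14]$. Thus $A\le1+\delta+A/3$, that is, $A\le\frac32(1+\delta)$.
Therefore
\[
2(1-\delta)\le P\big(\tfrac1{4n}\big)-P\big(-\tfrac1{4n}\big)\le\tfrac23A\le1+\delta ,
\]
and so $\delta\ge1/3$. By the Hahn--Banach and Riesz theorems there is a signed measure
$\upsilon=\upsilon^+-\upsilon^-$ on $E$ of total variation norm $1$ that annihilates all such polynomials
and satisfies $\int\varphi\,d\upsilon\ge1/3$. Let the law of $\vartheta$ be the sum of $\upsilon^+$ and the
reflection of $\upsilon^-$ about the origin. Then $\E g(\vartheta)=\int g\,d\upsilon$ for every odd
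continuous function $g$ on $E$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hidden}]
Fix $\varsigma$ and $J\subseteq J_K$. The $x_j$, $j\in J$, are independent, centred, and bounded by
$\tau\le\eta_0/4$. The function $u\mapsto\sum_{j\in J}x_je^{\iota ju}$ has Lipschitz constant at most $K^2$.
Hoeffding's inequality for its real and imaginary parts on a grid of $O(K^2)$ points gives, with constants
$C,c_2>0$,
\[
\P(\|x\one_J\|_\circ>\eta_0/4)\le CK^2\exp\big(-c_2/(K\tau^2)\big)\le M^{-2}
\]
for large $M$. Here we used that $K\tau^2$ decays like a power of $M$, because $b>1/2$. The coordinates
outside $J_K$ contribute at most $\eta_0/2$ to $\|x\|_\circ$. Taking $J=J_K$ proves the first claim.

Let $\varsigma$ and $\varsigma'$ differ only at $j$. Condition on $(\vartheta_l)_{l\ne j}$, and suppose that
$\|x\one_{J_K\setminus\{j\}}\|_\circ\le\eta_0/4$. Then $\|x\|_\circ\le\eta_0$ for every value
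$x_j\in[-\tau,\tau]$. Let $\sg$ be the density obtained for $x_j=0$, and put
$I=\int e_j^2/\sg\le\eta_0^{-2}$. The two conditional laws of the error sample have the densities
$g_\pm=\E(\sg\pm\tau\vartheta e_j)^{\otimes M}$. Since $\int(\sg+ye_j)(\sg+y'e_j)/\sg=1+yy'I$,
\[
\Big(\int|g_+-g_-|\Big)^2\le\int\frac{(g_+-g_-)^2}{\sg^{\otimes M}}
=\sum_{i=0}^M\binom Mi(\tau^2I)^i\big(\E\vartheta^i-\E(-\vartheta)^i\big)^2 .
\]
The terms with $i\le n$ vanish by Lemma~\ref{lem:match}. For $i>n$ we have
$\binom Mi(\tau^2I)^i\le(eM\tau^2I/i)^i\le e^{-2i}$. So the sum is at most
$4\sum_{i>n}e^{-2i}\le e^{-2n}$. Averaging over the conditioning gives
$\TV(\mathsf Q_\varsigma,\mathsf Q_{\varsigma'})\le e^{-n}/2+M^{-2}\le e^{-n}$.
\end{proof}

\section{Probabilistic and Analytic Inequalities}

\begin{lemma}[Averages]\label{lem:iid}
Let $\bar Z$ be the mean of i.i.d.\ copies $Z_1,\dots,Z_n$ of $Z$, and let $x>0$.
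\begin{enumerate}
\item[(i)] If $Z$ is complex and centred, then $\E|\bar Z|^4\le3(\E|Z|^2)^2/n^2+\E|Z|^4/n^3$.
\item[(ii)] If $Z\ge0$, then $\P(\bar Z\le\E Z-x)\le\exp(-nx^2/(2\E Z^2))$.
\item[(iii)] If $Z$ is real and $|Z|\le U$, then with probability at least $1-3e^{-x}$,
\[
|\bar Z-\E Z|\le\Big(\frac{2x}{n^2}\sum_{i=1}^nZ_i^2\Big)^{1/2}+\frac{6Ux}n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), expand the fourth power. For (ii), use Chernoff's method with $e^{-z}\le1-z+z^2/2$ for $z\ge0$.
Claim (iii) is Theorem~1 of Audibert et al.\ (2009) for an interval of length $2U$, with the empirical
variance bounded by the empirical second moment.
\end{proof}

\begin{lemma}[Polynomials]\label{lem:anal}
\mbox{}
\begin{enumerate}
\item[(i)] (Bernstein; see DeVore and Lorentz, 1993, Chapter~4.) A polynomial $P$ of degree at most $n$
satisfies $|P'(z)|\le n(1-z^2)^{-1/2}\sup_{[-1,1]}|P|$ for $|z|<1$.
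\item[(ii)] (Rudin--Shapiro; see Rudin, 1959.) There is a sequence of signs $\epsilon_j$ with
$|\sum_{j=1}^n\epsilon_je^{\iota ju}|\le5\sqrt n$ for all $n\in\N$ and $u\in\R$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Testing Two Mixtures]\label{lem:test}
Let $\mathsf P_0,\mathsf P_1$ be laws of the data, each obtained by first drawing a random parameter. Let
$\lambda_*\in\R$ and $\Delta>0$. Suppose that under $\mathsf P_0$, outside a set of parameters of probability
at most $\pi_0$, the data follow the model with a pair in $\mathcal C(s,b)$ such that
$\lambda(f)\le\lambda_*$. Suppose the same under $\mathsf P_1$, with probability $1/4$ in place of $\pi_0$
and with $\lambda(f)\ge\lambda_*+\Delta/4$. Let $\mathcal R$ be the maximal risk of an estimator $\hat T$
over $\mathcal C(s,b)$, and let $\mathcal R_0\le\mathcal R$ be its maximal risk over the pairs just
described for $\mathsf P_0$. Then:
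\begin{enumerate}
\item[(i)] $128\,\mathcal R/\Delta^2\ge3/4-\pi_0-\TV(\mathsf P_0,\mathsf P_1)$;
\item[(ii)] $\mathcal R\ge\Delta^2/256$ \ or \
$64\,\mathcal R_0/\Delta^2+\pi_0\ge\frac14\exp(-2\KL(\mathsf P_1\|\mathsf P_0))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=\{\hat T\ge\lambda_*+\Delta/8\}$. Markov's inequality gives
$\mathsf P_0(A)\le\pi_0+64\,\mathcal R_0/\Delta^2$ and $\mathsf P_1(A^C)\le1/4+64\,\mathcal R/\Delta^2$.
Adding the two bounds gives (i). If $\mathcal R<\Delta^2/256$, then $\mathsf P_1(A)\ge1/2$, and the data
processing inequality yields $\KL(\mathsf P_1\|\mathsf P_0)\ge\frac12\ln(1/\mathsf P_0(A))-\ln2$. This
gives (ii).
\end{proof}

\end{document}
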